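\documentclass[12pt, oneside, reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\om}{\varOmega}
\newcommand{\Ho}{\mathring{H}^1}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\uu}{\mathfrak{u}}
\newcommand{\ww}{\mathfrak{w}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}

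\title[A barrier to contrast-robust loss functions]{A transcendence barrier to
contrast-robust loss functions for checkerboard diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask whether a computable loss function can certify errors in a
parameter-independent norm, uniformly in the contrast. The model is stationary
diffusion on a square with $4\times4$ cells, each carrying an arbitrary positive
constant coefficient. We admit every \emph{elementary} loss, that is, every loss
given by a finite formula built from arithmetic, comparisons, $\exp$, $\arctan$
and arbitrary real constants. This includes least-squares and discontinuous
Petrov--Galerkin losses, global finite-dimensional solves, and neural networks
with elementary activations. For every such loss the ratio of the efficiency and
reliability constants is at least $c\sqrt\kappa$ at contrast $\kappa$, even if its
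constants are retuned for each $\kappa$. This holds in the $L_2$-norm of flux and
state for the source $f\equiv1$, and in $H^1$ for a source supported in two cells.
Among the norms that weight the energy density by a doubling function of the
coefficient, only those equivalent to the energy norm admit, for all cellwise
constant sources, robust elementary losses on equilibrated predictions or
elementary surrogates of uniformly small relative error. The cause is a
Wheatstone bridge inside the checkerboard whose balance condition is
differentially transcendental. Conversely, for cellwise constant sources, a number
of operations polylogarithmic in $\kappa$ suffices to certify the $L_2$-error of
piecewise constant predictions with constants arbitrarily close to one.
\end{abstract}
\maketitle

\section{Introduction}

\subsection{Background and Motivation}
When a neural network is trained on residuals of a parametric PDE, the value of
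the loss is usually all that is known about its accuracy. A loss is called
\emph{variationally correct}~\cite{BDO} if it is bounded above and below by
multiples of the squared error. For diffusion in heterogeneous media one wants
these multiples to be independent of the contrast $\kappa$, the ratio of the
largest to the smallest value of the coefficient. One also wants the error norm to
be independent of the coefficient. Otherwise the contrast has only been moved from
the constants into the norm.

Cort\'es Castillo, Dahmen and Gopalakrishnan~\cite{CDG} put this problem at the
center of their study of discontinuous Petrov--Galerkin (DPG) losses. They observe
that the first-order system least-squares (FOSLS) loss is computable but not
robust. The ultraweak residual in the dual of the optimal test norm, on the other
hand, equals the $L_2$-error of flux and state for every coefficient, but cannot
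be evaluated directly. To approach it they propose scaled DPG losses, combinations
of two such losses, and a trainable scale. This leaves open whether some better
design, perhaps nonlocal or itself learned, achieves both goals at once. We show
that no elementary design of bounded size does, already for the sixteen-cell
example used in~\cite{CDG}.

\subsection{Related Works}
Variationally correct losses are developed further in~\cite{QDC,CDG2}. In the
coefficient-dependent energy norm, robust error control goes back to the identity
of Prager and Synge~\cite{PS}. A recent weighted FOSLS loss for neural networks is
given in~\cite{DSUTP}. Residual estimators are robust in that norm for
quasi-monotone coefficients~\cite{BV,Pe}. Reduced models with uniform relative
$H^1$-accuracy at unbounded contrast are constructed in~\cite{CDDS}, for sources
that vanish identically on no subdomain.

The closest negative result is due to Li~\cite{Li}. It shows that at a cross-point
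every \emph{locally computable} estimator of the energy error of a conforming
approximation loses a factor $\kappa^{1/4}$, that is, $\sqrt\kappa$ for squared
quantities. The proof compares two problems that no local rule can tell apart, so
it does not restrict global computations. We assume no locality. Lower bounds for
operator learning such as~\cite{LS} rest on infinite-dimensional inputs, whereas
our input consists of sixteen numbers.

Several of our tools are classical. The cross-point singularity is
Kellogg's~\cite{Kg}, its conductance was found by Keller~\cite{Ke}, and resistor
networks are a standard description of high-contrast media~\cite{BP}. Exact
checkerboard solutions by complex variables appear in~\cite{CO}. The use of model
completeness to prove that a function is not definable follows~\cite{Wi,Bi}. The
transcendence input is a theorem of Adamczewski, Dreyfus and Hardouin~\cite{ADH}.

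\subsection{Our Contribution}
We work with \emph{elementary} functions (Definition~\ref{def:el}). This class
contains everything that can be computed in a bounded number of arithmetic
operations, comparisons, and evaluations of $\exp$, $\log$ and $\arctan$. Stored
real constants are arbitrary, so offline work and training are free.

Our first result, Theorem~\ref{thm:loss}, says that every elementary loss has
efficiency and reliability constants whose ratio is at least $c\sqrt\kappa$. For
$f\equiv1$ this covers the $L_2$-norm, the FOSLS norm and the DPG trial norm
of~\cite{CDG}. For a source supported in two cells it covers $H^1$. The second,
Theorem~\ref{thm:sur}, says that the obstruction also limits approximation. For
the same two sources, the worst-case relative $L_2$-error of the flux,
respectively of the gradient, is asymptotically at least one for every fixed
elementary architecture. In this sense no such network improves on predicting
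zero.

Two further results locate the limits of the obstruction.
Corollary~\ref{cor:polylog} shows that a cost polylogarithmic in $\kappa$
suffices for almost exact $L_2$-certification of piecewise constant predictions
when the source is cellwise constant. Theorem~\ref{thm:class} considers all norms
obtained from a doubling weight. It shows that, up to equivalence, the energy norm
is the only one in which equilibrated predictions can be certified, or the flux
approximated, at bounded cost for all such sources.

The mechanism is as follows. Two highly conducting cells that touch at a corner
form the middle branch of a Wheatstone bridge. A current through the corner
carries bounded energy, but its squared $L_2$-norm is of order $\sqrt\kappa$. This
growth is explicit and could be built into a loss. However, the current vanishes
when the bridge is balanced, so a robust loss must also know where balance occurs.
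We compute the conductance that decides this. It involves a ratio of Legendre
functions, regarded as a function of the degree, and this ratio satisfies no
algebraic differential equation. An elementary formula cannot locate such a set,
even in the limit.

Our lower bounds are worst-case statements. They do not say that training in the
mean over one fixed distribution must fail. They show that the cost of a robust
loss is unbounded as $\kappa\to\infty$, but they give no rate for its growth.

\subsection{Layout of the Paper}
Section~\ref{sec:model} fixes the model and the class of losses.
Section~\ref{sec:bridge} analyzes the bridge, and Section~\ref{sec:balance} its
balance condition. The lower bounds follow in Section~\ref{sec:lower}.
Section~\ref{sec:upper} contains the positive results and the classification of
norms.

\section{A parametric PDE model and its loss functions}\label{sec:model}

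\subsection{The model problem and error metrics}
Let $\om=(-2,2)^2$ be divided into sixteen unit cells. This is the geometry
of~\cite{CDG} after a translation and a dilation. A parameter
$\alpha\in\cQ=(0,\infty)^{16}$ is identified with a cellwise constant function,
and $a=1/\alpha$. The solution $\uu=(q,u)\in H(\dv)\times\Ho$ satisfies
\begin{equation}\label{eq:pde}
  \alpha q+\nabla u=0,\qquad \dv q=f\qquad\text{in }\om .
\end{equation}
We write $\cQ_\kappa=\{\alpha\in\cQ:\max\alpha\le\kappa\min\alpha\}$. The
$L_2$-norm on $\om$ is $\|\cdot\|$, the one on a subset $S$ is $\|\cdot\|_S$, and
$\|v\|_a=\|a^{1/2}\nabla v\|$. The lower bounds use the two sources
\[
  f\equiv1\qquad\text{and}\qquad f_\star=\one_{\om_+\cup\om_-},\qquad
  \text{where }\om_+=(0,1)^2,\quad\om_-=(-1,0)^2 .
\]

A \emph{doubling weight} is a function $\omega:(0,\infty)\to(0,\infty)$ with
$\omega(x)\le C\omega(y)$ whenever $1/2\le x/y\le2$. It is \emph{trivial} if
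$\sup\omega/\inf\omega<\infty$. For fluxes $r$ and pairs $(r,w)$ put
\[
  \|r\|_\omega^2=\int_\om\omega(\alpha)\,\alpha|r|^2,\qquad
  \|(r,w)\|_\omega^2=\|r\|_\omega^2+\|a\nabla w\|_\omega^2 .
\]
The weight $\omega=1$ gives the energy norm. For $\omega(\alpha)=1/\alpha$ we have
$\|q\|_\omega=\|q\|$, and for $\omega(\alpha)=\alpha$ we have
$\|q\|_\omega=\|\nabla u\|$.

Let $\cX_h$ be a finite-dimensional space of predictions, identified with their
coefficient vectors. A loss $\cL(\theta,\alpha,\ww)$ may depend on finitely many
tunable constants $\theta$. We are interested in the bounds
\begin{equation}\label{eq:vc}
  C_1\|\uu(\alpha)-\ww\|_\cX^2\le\cL(\theta,\alpha,\ww)\le
  C_2\|\uu(\alpha)-\ww\|_\cX^2,\qquad\ww\in\cX_h .
\end{equation}
Following~\cite{CDG}, the loss is \emph{robust} over a parameter set
if~\eqref{eq:vc} holds on that set with fixed $C_1,C_2>0$.

\subsection{Elementary losses and surrogates}

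\begin{definition}\label{def:el}
The \emph{elementary sets} form the smallest collection of subsets of the spaces
$\R^n$ that contains all sets $\{P>0\}$, with $P$ a real polynomial, contains the
graphs of $\exp$ and $\arctan$, and is closed under finite unions, complements,
Cartesian products and coordinate projections. A function is \emph{elementary} if
its graph is.
\end{definition}

Equivalently, these are the sets described by first-order formulas in
$+,\times,<,\exp,\arctan$ and real constants. The class is therefore closed under
composition, case distinctions, derivatives, limits in a real variable, and exact
minimization over finitely many real variables. It contains $\log$, the function
$(x,y)\mapsto x^y$ for $x>0$, and sine and cosine on bounded intervals. We do not
admit the floor function, the unrestricted sine, or further special functions.

\begin{example}[Residual losses]\label{ex:res}
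On a fixed mesh, the FOSLS loss and the computable DPG losses
$\cL^{\rm dpg}_s$ and $\cL^{\rm dpg}_{s_1,s_2}$ of~\cite{CDG} are rational in
$\alpha$, $\ww$ and the scales, hence elementary. So is the residual in any
discrete dual norm whose matrices are elementary in $\alpha$, whether the Gram
matrix is block diagonal or not. The scales may be arbitrary elementary functions
of $\alpha$.
\end{example}

\begin{example}[Networks]
A network of fixed architecture with ReLU, leaky ReLU, $\tanh$, sigmoid or
softplus activations is elementary jointly in its inputs and its weights $\theta$.
It may serve as a loss, or as a surrogate $\tilde q(\theta,\alpha,x)$. The
surrogate may use finite element bases, or singular functions with elementary
$\alpha$-dependent exponents.
\end{example}

\begin{example}[Programs]\label{ex:prog}
By an \emph{operation} we mean an arithmetic operation on real numbers, a
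comparison, or an evaluation of $\exp$, $\log$ or $\arctan$. For fixed $T$ and
fixed inputs there are only finitely many programs that stop after $T$ operations,
apart from the values of their stored constants. Collecting these constants and
the index of the program in $\theta$, all of them together form one elementary
function.
\end{example}

\subsection{Properties of elementary sets}
We use three known facts. For $A\subset\R^k\times\R^n$, the \emph{fibers} of $A$
are the sets $A_y=\{x:(y,x)\in A\}$. Let $\cE_n$ be the ring of real polynomials in
$y_i$, $e^{y_i}$, $\sin y_i$, $\cos y_i$, $1\le i\le n$. It is Noetherian and closed
under differentiation.

\begin{enumerate}
\item[(F1)] The elementary sets are those definable in the real field with $\exp$
and the restricted sine. This structure is o-minimal and model complete
\cite{vdD88,vdDM}; see also \cite[Theorem~B]{vdDS}. In particular, every elementary
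set is a coordinate projection of the zero set of a function in some $\cE_n$.

\item[(F2)] If $A$ is elementary and the indicator functions of a sequence of its
fibers converge pointwise to $\one_Z$, then $Z$ is elementary. This is the
Marker--Steinhorn theorem~\cite{MS}, that all types over $\R$ are definable in an
o-minimal structure, applied to an ultrafilter limit of the sequence.

\item[(F3)] The fibers of an elementary set have finite Vapnik--Chervonenkis
dimension \cite[Chapter~5]{vdD98}. Hence, by~\cite{VC}, for every rectangle and
every tolerance there is a finite list of points with the following property. For
each fiber, the fraction of these points in the fiber agrees with its relative
area in the rectangle up to that tolerance.
\end{enumerate}

An analytic function of one variable is \emph{differentially algebraic} if it and
its derivatives generate a field of finite transcendence degree over $\R$.
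Equivalently, it satisfies a nontrivial polynomial differential equation. The
property is preserved by field operations, translations and analytic
continuation. The next lemma is a standard consequence of (F1). We give the
desingularization argument, which follows~\cite{Wi}.

\begin{lemma}\label{lem:da}
An elementary function $h$ on an open interval is analytic and differentially
algebraic on some open subinterval.
\end{lemma}

\begin{proof}
By (F1) the graph of $h$ is the projection onto $(y_1,y_2)$ of a zero set
$V_0\subset\R^n$. Call a set large if its image under $y_1$ is not a null set.
Since $\cE_n$ is Noetherian, there is a minimal large subset $V\subset V_0$ that is
the zero set of an ideal. Let $\cI\subset\cE_n$ be the ideal of all functions
vanishing on $V$. Choose $F_1,\dots,F_k\in\cI$, with $k\ge0$ maximal, such that
some $k\times k$ minor $\Delta$ of their Jacobian is not in $\cI$.

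By minimality $V\cap\{\Delta=0\}$ is not large, so $V\cap\{\Delta\ne0\}$ is. This
set lies in the manifold $S=\{F_1=\dots=F_k=0,\ \Delta\neq0\}$. By Sard's theorem
it contains a regular point $y^*$ of $y_1|_S$. For each column $l$ not used by
$\Delta$, let $X_lF$ be the minor of the Jacobian of $(F_1,\dots,F_k,F)$ formed
with the columns of $\Delta$ and $l$. The $X_l$ are vector fields with coefficients
in $\cE_n$ that span the tangent spaces of $S$. Maximality of $k$ gives
$X_l\cI\subset\cI$.

Pick one of them, $X$, with $(Xy_1)(y^*)\ne0$. Along its integral curve through
$y^*$ every $F\in\cI$ is analytic and vanishes to infinite order. So the curve lies
in $V$, and near $y^*$ it is parametrized analytically by $y_1$, with $y_2=h(y_1)$.
The restrictions of $\cE_n$ to the curve generate a field of finite transcendence
degree. This field is closed under $d/dy_1=(Xy_1)^{-1}X$, so it contains all
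derivatives of $h$.
\end{proof}

\section{A Wheatstone bridge in the parameter domain}\label{sec:bridge}

\subsection{The bridge and its limit problem}
In this section and the next, $f\equiv1$ or $f=f_\star$. For $K\ge1$ and
$\beta=(t,\sigma,s)\in(0,\infty)^3$, let $a=a_{K,\beta}$ take the following values,
displayed as the cells lie in $\om$:
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{|c|c|c|c|}\hline
 K & 1/K & 1/K & 1/K\\\hline
 t & 1/K & K & s\\\hline
 1 & K & 1/K & 1/K\\\hline
 1/K & \sigma & 1/K & 1/K\\\hline
\end{array}
\]
For fixed $\beta$ and large $K$ the contrast is $K^2$. Let $H$ be the union of the
three cells with value $K$, two of which are $\om_\pm$. Let $M$ be the union of the
four cells with values $1,t,\sigma,s$. Let $D$ be the open set filled by the nine
remaining cells, and $N=\om\setminus\overline D$. The set $D$ consists of three
Lipschitz polygons. The set $N$ consists of two, $N_\pm\supset\om_\pm$, which touch
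only at the origin. Constants $C_\beta,c_\beta>0$ may depend on $\beta$ and on a
given weight, but not on $K$ or on the scale $\tau$ introduced below.

Define
\[
  W=\{v\in H^1(N):v=0\text{ on }\partial N\cap\partial\om\},\qquad
  W_0=\{v\in W:\nabla v=0\text{ on }H\},
\]
normed by $\|\nabla v\|_N$. A function $v\in W_0$ vanishes on the corner cell of
$H$ and has constant values $v_\pm$ on $\om_\pm$. We put $[v]=v_+-v_-$.

Let $\psi\in H^1_0(D)$ solve $-\Delta\psi=f$ in $D$, and extend it by zero. For
$f=f_\star$ we have $\psi=0$. In either case $\psi\ge0$, and
$\psi\in H^{\gamma}$ for some $\gamma>3/2$ on each component of $D$~\cite{Gr}.
Hence its outward normal derivative is nonpositive and square integrable. For
$v\in\Ho$, Green's formula gives
\begin{equation}\label{eq:ell}
  \ell(v):=\int_\om fv-\int_D\nabla\psi\cdot\nabla v
  =\int_Nfv-\int_{\partial D\cap\partial N}(\partial_n\psi)\,v .
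\end{equation}
The last expression defines a bounded functional on $W$, independent of $K$ and
$\beta$. The limit problem is to find $U\in W_0$ with
\begin{equation}\label{eq:limit}
  \int_Ma\nabla U\cdot\nabla v+[U][v]=\ell(v),\qquad v\in W_0 .
\end{equation}
It is uniquely solvable by the Lax--Milgram lemma. Its second term represents a
unit resistor at the origin. We set
\[
  \delta(\beta)=\tfrac12[U],\qquad Z=\{\beta\in(0,\infty)^3:\delta(\beta)=0\},
\]
and call $Z$ the \emph{balance set}.

In the unit disc $B$, with polar coordinates $(\varrho,\vartheta)$, let
$\lambda=\frac4\pi\arctan(1/K)$ and
\[
  \zeta=\begin{cases}
  \varrho^\lambda\cos\lambda(\vartheta-\pi/4),&0\le\vartheta\le\pi/2,\\
  -K\varrho^\lambda\sin\lambda(\vartheta-3\pi/4),&\pi/2\le\vartheta\le\pi,
  \end{cases}\qquad\zeta(-x)=-\zeta(x).
\]
Since $K\tan(\lambda\pi/4)=1$, both $\zeta$ and $a\,\partial_\vartheta\zeta$ are
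continuous across the axes. Thus $\dv(a\nabla\zeta)=0$ in $B$. Moreover
\begin{equation}\label{eq:zeta}
  |\zeta|\le1,\qquad a|\nabla\zeta|^2=K\lambda^2\varrho^{2\lambda-2},\qquad
  1\le K\lambda=\tfrac4\pi+O(K^{-2}).
\end{equation}

\subsection{The solution at high contrast}

\begin{proposition}\label{prop:asym}
For all $K\ge1$, the solution of~\eqref{eq:pde} with $a=a_{K,\beta}$ satisfies
\[
  \big\|a^{1/2}\big(\nabla u-K\nabla\psi-\one_M\nabla U
  -\delta\one_B\nabla\zeta\big)\big\|\le C_\beta K^{-1/2}.
\]
\end{proposition}

\begin{proof}
Fix a smooth cutoff $\chi(\varrho)$ that equals one for $\varrho\le1/2$ and zero for
$\varrho\ge3/4$. Let $\mathrm{sg}=\one_{\om_+}-\one_{\om_-}$. On
$N\cap\{\varrho<1/2\}$ the function $U-\delta\chi\,\mathrm{sg}$ equals the single
constant $(U_++U_-)/2$. The set $N$, the disc $\{\varrho<1/2\}$ and the exterior of
$\om$ together fill a Lipschitz domain. Hence this function has an extension
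$U_0\in\Ho$, independent of $K$. Put $u^*=U_0+\delta\chi\zeta$. Then
\[
  \nabla u^*=\one_M\nabla U+\delta\chi\nabla\zeta+R,\qquad
  R=\begin{cases}\delta(\zeta-\mathrm{sg})\nabla\chi&\text{on }N,\\
  \nabla U_0+\delta\zeta\nabla\chi&\text{on }D.\end{cases}
\]
On $N\cap\operatorname{supp}\nabla\chi$ we have $|\zeta-\mathrm{sg}|\le C/K$, and
on $D$ we have $a=1/K$. Together with~\eqref{eq:zeta} this gives
\begin{equation}\label{eq:R}
  \|a^{1/2}R\|+\|a^{1/2}(\one_B-\chi)\nabla\zeta\|\le C_\beta K^{-1/2}.
\end{equation}
It remains to bound $\|u-K\psi-u^*\|_a$.

Every $v\in\Ho$ satisfies
\[
  \|v\|_{H^1(N)}\le C_\beta\|v\|_a,\qquad
  \|\nabla v\|_H\le K^{-1/2}\|v\|_a,\qquad \|v\|\le C_\beta K^{1/2}\|v\|_a .
\]
On the support of $\chi'$, the function $a\,\partial_\varrho\zeta$ equals
$4\,\mathrm{sg}/(\pi\varrho)+O(K^{-1})$ in $\om_\pm$, and it is $O(K^{-2})$ in $D$.
Testing the equation for $\zeta$ with $\chi v$ therefore yields
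\[
  \int a\chi\nabla\zeta\cdot\nabla v=-\int av\,\chi'\,\partial_\varrho\zeta
  =j(v)+O_\beta(K^{-1})\|v\|_a,\qquad
  j(v):=-\frac4\pi\int_N\mathrm{sg}\;v\,\frac{\chi'}{\varrho}.
\]
With~\eqref{eq:ell} and~\eqref{eq:R} we obtain
\[
  \int a\nabla(u-K\psi-u^*)\cdot\nabla v
  =\Big(\ell(v)-\int_Ma\nabla U\cdot\nabla v-\delta j(v)\Big)
  +O_\beta(K^{-1/2})\|v\|_a .
\]
The expression in parentheses is a bounded functional on $W$, independent of $K$.
For $v\in W_0$ we have $j(v)=2[v]$, so the functional vanishes on $W_0$
by~\eqref{eq:limit}.

Finally, $\operatorname{dist}_W(v,W_0)\le C\|\nabla v\|_H$. Indeed, subtract from
$v|_{\om_\pm}$ its mean, and extend the result to $N_\pm$ with support near
$\om_\pm$. Extend the restriction of $v$ to the corner cell by reflection and
cutoff. By the Poincar\'e inequality the three extensions have norm at most
$C\|\nabla v\|_H$, and subtracting them from $v$ gives an element of $W_0$. So the
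functional is bounded by $C_\beta K^{-1/2}\|v\|_a$. Taking $v=u-K\psi-u^*$
completes the proof.
\end{proof}

For $\tau>0$ we consider the parameter $\alpha=\tau/a_{K,\beta}$. Its flux $q$ does
not depend on $\tau$. Given a doubling weight, put
\begin{equation}\label{eq:eps}
  z=-\one_B\,a_{K,\beta}\nabla\zeta,\qquad
  \bar\omega=\max\{\omega(\tau/K),\omega(\tau K)\},\qquad
  \eps=\frac1K+\frac{\omega(\tau)}{\bar\omega}.
\end{equation}
Neither these quantities nor $\|z\|_\omega$ depend on $\beta$. By~\eqref{eq:zeta},
$\|z\|_\omega^2$ lies between two absolute positive multiples of $\tau\bar\omega$.

\begin{corollary}\label{cor:asym}
Suppose that $f=f_\star$ and $\omega$ is any doubling weight, or that $f\equiv1$
and $\omega(\alpha)=1/\alpha$. Then, for $\alpha=\tau/a_{K,\beta}$,
\[
  \|q-\delta(\beta)z\|_\omega^2\le C_\beta\,\eps\,\|z\|_\omega^2 .
\]
\end{corollary}

\begin{proof}
We have $\omega(\alpha)\le\bar\omega$ on $H\cup D$ and
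$\omega(\alpha)\le C_\beta\omega(\tau)$ on $M$. Proposition~\ref{prop:asym}
therefore gives
$\|q-\delta z+\nabla\psi\|_\omega^2\le C_\beta\tau(\omega(\tau)+\bar\omega/K)
=C_\beta\eps\tau\bar\omega$. In the first case $\psi=0$. In the second case
$\|\nabla\psi\|_\omega$ is a fixed number and $\eps\tau\bar\omega=2$.
\end{proof}

\section{The balance condition}\label{sec:balance}

\subsection{The conductance of two cells}
After a translation, the cells with values $1$ and $t$ are
$S_-=(0,1)\times(-1,0)$ and $S_+=(0,1)^2$. Their joint conductance is
\[
  g(t)=\min_v\big(\|\nabla v\|_{S_-}^2+t\,\|\nabla v\|_{S_+}^2\big),
\]
where $v\in H^1((0,1)\times(-1,1))$ vanishes on $\{x_1=0\}$ and on $\{x_2=1\}$, and
equals one on $\{1\}\times(-1,0)$.

\begin{lemma}\label{lem:Z}
There is a positive function $J$ such that
$Z=\{(t,\sigma,s):s=J(t)(g(t)+\sigma)\}$.
\end{lemma}

\begin{proof}
Let $\varphi^\pm\in W_0$ minimize $\int_Ma|\nabla v|^2$ subject to $v_\pm=1$ and
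$v_\mp=0$. These functions are nonnegative and supported in $\overline N_\pm$. They
are affine in the cells with values $s$ and $\sigma$, so they depend on neither $s$
nor $\sigma$. Their energies are $s$ and $g(t)+\sigma$, respectively.
By~\eqref{eq:ell}, the numbers $J_\pm=\ell(\varphi^\pm)$ are positive and depend at
most on $t$. Testing~\eqref{eq:limit} with $\varphi^\pm$ gives
\[
  sU_++[U]=J_+,\qquad(g+\sigma)U_--[U]=J_- .
\]
Thus $[U]$ is a positive multiple of $J_+/s-J_-/(g+\sigma)$. Take $J=J_+/J_-$.
\end{proof}

Let $b=3-2\sqrt2$, so that $b$ and $1/b$ are the roots of $1-6\xi+\xi^2$. For
$\nu>-1/2$ define the positive analytic functions
\[
  \sQ(\nu)=\int_0^b\frac{\xi^{\nu-1/2}\,d\xi}{|1-6\xi+\xi^2|^{1/2}},\qquad
  \sP(\nu)=\int_b^{1/b}\frac{\xi^{\nu-1/2}\,d\xi}{|1-6\xi+\xi^2|^{1/2}} .
\]
In terms of Legendre functions they are $Q_{\nu-1/2}(3)$ and $\pi P_{\nu-1/2}(3)$.

\begin{proposition}\label{prop:g}
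For $0<\nu<1/2$ we have $g(\tan^2\pi\nu)=\tan\pi\nu+2\,\sQ(\nu)/\sP(\nu)$.
\end{proposition}

\begin{proof}
Let $\sqrt t=\tan\pi\nu$. Extend $v$ oddly in $x_1$, and fold the two halves onto
the rectangle $\mathsf R=(-1,1)\times(0,1)\subset\mathbb C$ by setting
$F(x_1+ix_2)=v(x_1,-x_2)+i\sqrt t\,v(x_1,x_2)$. Then $2g(t)$ is the minimum of
$\int_{\mathsf R}|\nabla F|^2$ under the constraints
\[
  \operatorname{Re}F=\pm1\ \ (x_1=\pm1),\qquad
  \operatorname{Im}F=0\ \ (x_2=1),\qquad
  \operatorname{Im}F=\sqrt t\operatorname{Re}F\ \ (x_2=0),
\]
because the unique minimizer of this problem is odd in $x_1$.

The Jacobi sine of modulus $1/\sqrt2$ maps a dilate of $\mathsf R$ onto the upper
half-plane, with corners going to $\pm1$ and $\pm\sqrt2$. Follow it by
$w\mapsto\xi=(w-1)/(w+1)$. The lower right, upper right, upper left and lower left
corners then go to $0$, $b$, $1/b$ and $\infty$. Now apply the
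Schwarz--Christoffel map with derivative proportional to
$\xi^{\nu-1/2}(1-6\xi+\xi^2)^{-1/2}$. After normalization we obtain a conformal map
$\Phi$ from $\mathsf R$ onto a trapezoid
\[
  \{X+iY:\ |X|<\tfrac12,\ \sqrt t\,X-m<Y<0\},
\]
which takes each side to the corresponding side. Comparing the lengths of the right
side and the top gives $m-\sqrt t/2=\sQ(\nu)/\sP(\nu)$.

The harmonic function $F(x)=\Phi(x)-\Phi(-\bar x)$ satisfies the constraints. On
each side of $\mathsf R$, admissible variations are parallel to the corresponding
side of the trapezoid. By conformality, the normal derivatives of both summands are
perpendicular to that side. So $F$ is the minimizer. Here Green's formula applies
because $\Phi'$ grows at most like the power $-2\nu>-1$ of the distance to a
corner. Holomorphic and antiholomorphic maps are orthogonal in the Dirichlet inner
product, and each summand has energy $2m$, twice the area of the trapezoid. Hence
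$2g(t)=4m$.
\end{proof}

\subsection{Transcendence of the balance condition}
We use the following case of \cite[Theorem~1.2]{ADH}. \emph{Suppose that a formal
series $y\in\mathbb C((\nu^{-1}))$ satisfies a nontrivial linear equation
$\sum_jc_j(\nu)y(\nu+j)=0$ with $c_j\in\mathbb C(\nu)$, and a nontrivial polynomial
differential equation over $\mathbb C(\nu)$. Then $y$ is a rational function.}

\begin{proposition}\label{prop:trans}
The function $h=\sP/\sQ$ is not differentially algebraic.
\end{proposition}

\begin{proof}
Integrating the derivative of $\xi^{\nu-1/2}|1-6\xi+\xi^2|^{1/2}$ shows that, for
$\nu>1/2$, both $y=\sP$ and $y=\sQ$ satisfy
\begin{equation}\label{eq:rec}
  (\nu+\tfrac12)\,y(\nu+1)-6\nu\,y(\nu)+(\nu-\tfrac12)\,y(\nu-1)=0 .
\end{equation}
Hence $\mathsf W=(\nu+\frac12)\big(\sP(\nu+1)\sQ(\nu)-\sP(\nu)\sQ(\nu+1)\big)$ has
period one. By Laplace's method, $\sQ$ and $\sP$ are asymptotic to positive
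multiples of $b^{\nu}\nu^{-1/2}$ and $b^{-\nu}\nu^{-1/2}$ as $\nu\to\infty$. So
$\mathsf W$ has a positive limit and is therefore a positive constant. With
$\Pi(\nu)=\sQ(\nu)\sQ(\nu+1)$ we find
\[
  h(\nu+1)-h(\nu)=\frac{\mathsf W}{(\nu+\frac12)\Pi(\nu)},\qquad
  6\nu\,\sQ(\nu)^2=(\nu+\tfrac12)\Pi(\nu)+(\nu-\tfrac12)\Pi(\nu-1).
\]
Suppose that $h$ is differentially algebraic. Then so are $\Pi$ and $\sQ^2$, and so
is $Y^2$, where $Y(\nu)=b^{-\nu-1/2}\sQ(\nu)$.

The substitution $\xi=be^{-x}$ gives
\[
  Y(\nu)=\int_0^\infty e^{-\nu x}x^{-1/2}k(x)\,dx,\qquad
  k(x)=\Big(\frac{e^x-1}{x}\,(1-b^2e^{-x})\Big)^{-1/2}.
\]
The Taylor series $\sum k_nx^n$ of $k$ has $k_0\ne0$. Its radius of convergence is
finite, since the entire function $k^{-2}$ has zeros. By Watson's lemma, $Y$ has
the asymptotic expansion
\[
  \hat Y(\nu)=\sum_{n\ge0}k_n\Gamma(n+\tfrac12)\,\nu^{-n-1/2},
\]
which diverges for every $\nu$. The expansion may be shifted and differentiated
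term by term. Hence $\hat Y^2\in\mathbb C((\nu^{-1}))$ satisfies the same
differential equation as $Y^2$.

By~\eqref{eq:rec}, all integer shifts of $\hat Y$ lie in the
$\mathbb C(\nu)$-span of $\hat Y(\nu)$ and $\hat Y(\nu+1)$. The four series
$\hat Y(\nu+j)^2$, $0\le j\le3$, thus lie in a space of dimension at most three and
are linearly dependent. By the quoted theorem $\hat Y^2$ is rational. Then its
square root $\hat Y$ converges for large $\nu$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:Z}
No sequence of fibers of an elementary set converges pointwise to $Z$.
\end{corollary}

\begin{proof}
Otherwise $Z$ is elementary by (F2). By Lemma~\ref{lem:Z}, so is the function
$s^*(t,\sigma)=J(t)(g(t)+\sigma)$, and hence so is
\[
  g(t)=\frac{s^*(t,1)}{s^*(t,2)-s^*(t,1)}-1 .
\]
By Proposition~\ref{prop:g}, $\sP/\sQ$ is then elementary on $(0,1/2)$. By
Lemma~\ref{lem:da} and analytic continuation it is differentially algebraic. This
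contradicts Proposition~\ref{prop:trans}.
\end{proof}

\section{Limits of parameter robustness}\label{sec:lower}

Throughout this section, sequences $K_j\ge1$ and $\tau_j>0$ define the parameters
$\alpha_j(\beta)=\tau_j/a_{K_j,\beta}$, and $z_j,\eps_j$ are as in~\eqref{eq:eps}.
The word ``eventually'' means for all $j$ beyond an index that may depend on
$\beta$.

\subsection{Loss functions}

\begin{lemma}\label{lem:sep}
Let $B_j>0$. Suppose that numbers $e_j(\beta)\ge0$ eventually satisfy
\begin{equation}\label{eq:sep}
  e_j(\beta)\le C_\beta\,\eps_jB_j\quad(\beta\in Z),\qquad
  e_j(\beta)\ge c_\beta B_j\quad(\beta\notin Z).
\end{equation}
Let $E$ be elementary, and suppose that for some $\theta_j$ and
$C_{1,j},C_{2,j}>0$ we eventually have
$C_{1,j}e_j(\beta)\le E(\theta_j,\alpha_j(\beta))\le C_{2,j}e_j(\beta)$. Then
$d_j=\eps_jC_{2,j}/C_{1,j}$ does not tend to zero.
\end{lemma}

\begin{proof}
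Suppose that $d_j\to0$, and put $T_j=C_{1,j}B_j\sqrt{d_j}$. Eventually,
$E(\theta_j,\alpha_j(\beta))/T_j$ is at most $C_\beta\sqrt{d_j}$ if $\beta\in Z$,
and at least $c_\beta/\sqrt{d_j}$ otherwise. So the sets
$\{\beta:E(\theta_j,\alpha_j(\beta))\le T_j\}$ converge pointwise to $Z$. They are
the fibers of one elementary set at the points $(\theta_j,K_j,\tau_j,T_j)$. This
contradicts Corollary~\ref{cor:Z}.
\end{proof}

\begin{theorem}\label{thm:loss}
Consider either of the following settings.
\begin{enumerate}
\item The source is $f\equiv1$, and $\|\cdot\|_\cX$ is an $\alpha$-independent
seminorm with
\[
  c_0\|r\|\le\|(r,w)\|_\cX\le C_0\big(\|r\|_{H(\dv)}+\|w\|_{H^1}\big),
  \qquad(r,w)\in H(\dv)\times\Ho .
\]
\item The source is $f=f_\star$, and $\|(r,w)\|_\cX=\|\nabla w\|$.
\end{enumerate}
Let $\cL$ be an elementary loss on a finite-dimensional linear space $\cX_h$. Then
there is $c>0$ with the following property. For every $\theta$ and every
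$\kappa\ge1$, if~\eqref{eq:vc} holds for all $\alpha\in[1/\kappa,1]^{16}$, then
\[
  C_2/C_1\ge c\sqrt\kappa .
\]
\end{theorem}

Some comments are useful before the proof. Setting~(1) contains the $L_2$-norm of
$(q,u)$ and the FOSLS norm. It also contains the DPG trial norm, once a pair is
identified with the quadruple formed by it and its traces. By
Example~\ref{ex:res}, no choice of the scales as constants, as elementary functions
of $\alpha$, or by a network of fixed architecture with elementary activations,
makes the losses of~\cite{CDG} robust in these norms. This is consistent with the
explicit two-sided estimate for the scaled DPG loss in~\cite{CDG}, which uses an
infinite-dimensional test space and an $\alpha$-dependent norm.

The constant $c$ does not depend on $\theta$, so retraining for each contrast range
does not help. By Example~\ref{ex:prog}, one constant $c(T)$ serves all programs
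with at most $T$ operations. Hence the number of operations needed for any ratio
$C_2/C_1=o(\sqrt\kappa)$ tends to infinity with $\kappa$.

\begin{proof}[Proof of Theorem~\ref{thm:loss}]
If the claim fails, there are $\theta_j,\kappa_j,C_{1,j},C_{2,j}$
satisfying~\eqref{eq:vc} with $C_{2,j}/(C_{1,j}\sqrt{\kappa_j})\to0$. Since
$C_{2,j}\ge C_{1,j}$, we have $K_j:=\sqrt{\kappa_j}\to\infty$. Take $\tau_j=1/K_j$.
Then $\alpha_j(\beta)\in[1/\kappa_j,1]^{16}$ eventually.

Take $\omega(\alpha)=1/\alpha$ in setting~(1) and $\omega(\alpha)=\alpha$ in
setting~(2). In both cases $\eps_j=2/K_j$. Put $B_j=\|z_j\|_\omega^2$ and
$e_j(\beta)=\|\uu(\alpha_j(\beta))\|_\cX^2$. In setting~(2) we have
$e_j=\|q\|_\omega^2$, so Corollary~\ref{cor:asym} gives~\eqref{eq:sep}. In
setting~(1), $\dv q=1$, and $\alpha\le1$ implies $\|u\|_{H^1}\le C$. Thus
$c_0^2\|q\|^2\le e_j\le C(\|q\|^2+1)$. Since $\eps_jB_j$ is bounded below,
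Corollary~\ref{cor:asym} gives~\eqref{eq:sep} again.

Now apply Lemma~\ref{lem:sep} to $E(\theta,\alpha)=\cL(\theta,\alpha,0)$. As
$\eps_jC_{2,j}/C_{1,j}\to0$, we have a contradiction.
\end{proof}

\begin{remark}
The proof uses only one prediction for each $\alpha$. In setting~(1), the
prediction $0$ may be replaced by any elementary $\ww(\alpha)$ that is bounded in
$\cX$, because~\eqref{eq:sep} is unaffected.

It is also enough to assume~\eqref{eq:vc} for almost every $\alpha$, so the theorem
applies to almost sure bounds under any positive sampling density. Indeed,
$\|\uu(\alpha)\|_\cX$ is continuous, and by o-minimality $E(\theta,\cdot)$ is
continuous on a dense open set~\cite{vdD98}. The bounds hold at all continuity
points inside the box. The upper limit of $E$ along these points is elementary in
$(\theta,\kappa,\alpha)$ and satisfies the bounds on the whole box.
\end{remark}

\subsection{Surrogates}
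If a doubling weight is not trivial, there are sequences with
\begin{equation}\label{eq:seq}
  K_j\to\infty,\qquad\eps_j\to0 .
\end{equation}
To see this, choose $\tau_j,\tau_j'$ with
$\omega(\tau_j')/\omega(\tau_j)\to\infty$, and put
$K_j=\max\{\tau_j'/\tau_j,\tau_j/\tau_j'\}$. The doubling property forces
$K_j\to\infty$.

\begin{theorem}\label{thm:sur}
Suppose that $f\equiv1$ and $\|\cdot\|_\omega$ is the $L_2$-norm, or that
$f=f_\star$ and $\omega$ is any nontrivial doubling weight. Then every elementary
function $\tilde q(\theta,\alpha,x)$ satisfies
\[
  \lim_{\kappa\to\infty}\ \inf_\theta\ \sup_{\alpha\in\cQ_\kappa}
  \frac{\|q(\alpha)-\tilde q(\theta,\alpha,\cdot)\|_\omega}{\|q(\alpha)\|_\omega}
  \ \ge\ 1 .
\]
\end{theorem}

The surrogate need not take values in a fixed linear space, and it may contain the
exact singular function $z$. For an elementary surrogate $\tilde u$ of the state,
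the theorem applies to $\tilde q=-a\nabla\tilde u$. With $f=f_\star$ and
$\omega(\alpha)=\alpha$ it then bounds the relative error in the $H^1$-seminorm.

\begin{proof}
The quantity under the limit is nondecreasing in $\kappa$. Suppose that its limit
is less than some $\gamma<1$. Take sequences as in~\eqref{eq:seq}, and choose
$\theta_j$ with relative error at most $\gamma$ on $\cQ_{K_j^2}$. By
Corollary~\ref{cor:asym}, the function
$\tilde q_j=\tilde q(\theta_j,\alpha_j(\beta),\cdot)$ eventually satisfies
\[
  \|\tilde q_j-\delta z_j\|_\omega\le
  \big(\gamma|\delta|+C_\beta\sqrt{\eps_j}\big)\|z_j\|_\omega .
\]
Let $m_j$ be the probability measure on $B$ with density proportional to
$\omega(\alpha_j)\alpha_j|z_j|^2$, and let $G_j=|\tilde q_j|/|z_j|$. The reverse
triangle inequality gives
\[
  \big\|G_j-|\delta|\big\|_{L_2(m_j)}\le\gamma|\delta|+C_\beta\sqrt{\eps_j}.
\]
Put $\Gamma_j(\beta)=\{x\in B:G_j>\eps_j^{1/4}\}$. Chebyshev's inequality, applied
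on $\Gamma_j$ if $\delta=0$ and on its complement otherwise, yields
\begin{equation}\label{eq:meas}
  m_j(\Gamma_j(\beta))\to0\quad(\beta\in Z),\qquad
  \liminf_jm_j(\Gamma_j(\beta))\ge1-\gamma^2\quad(\beta\notin Z).
\end{equation}

In the coordinates $(\varrho^{2\lambda},\vartheta)$, the quadrants of $B$ become
four fixed rectangles. By~\eqref{eq:zeta}, $m_j$ is uniform on each of them, with
total masses independent of $\beta$. In these coordinates the sets
$\Gamma_j(\beta)$ are fibers of one elementary set. By (F3),
$m_j(\Gamma_j(\beta))$ differs by at most $(1-\gamma^2)/4$ from a weighted count of
finitely many fixed sample points. This count is an elementary function of $\beta$,
of $(\theta_j,K_j,\tau_j,\eps_j)$, and of the four masses. By~\eqref{eq:meas}, the
sets of $\beta$ on which it is at most $(1-\gamma^2)/2$ converge pointwise to $Z$.
This contradicts Corollary~\ref{cor:Z}.
\end{proof}

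\section{Attainable robustness}\label{sec:upper}

In this section $f$ is any nonzero cellwise constant function, and $C,c>0$ are
absolute constants.

\subsection{A surrogate that is robust in the energy norm}
We use the coordinates of the scaled boundary method~\cite{SW}, together with the
exact vertex exponents. For each vertex $x_0$ of the cell grid let
\[
  O=\om\cap\{|x-x_0|<1\},\qquad S=\om\cap\{|x-x_0|_\infty<1/2\}.
\]
The sets $S$ tile $\om$. Write the points of $S$ as $x_0+\xi y$, where $0<\xi<1$
and $y$ lies on the part $\Sigma$ of $\{|y|_\infty=1/2\}$ with
$x_0+y\in\overline\om$. The curve $\Sigma$ consists of at most eight segments, each
joining the center of a cell to the midpoint of one of its edges.

In $O$, the functions $a$ and $f$ depend only on the polar angle about $x_0$. Let
$\phi_j$ be the eigenfunctions of $-(a\phi')'=\mu^2a\phi$, orthonormal in
$L_2(a\,d\vartheta)$, with exponents $\mu_j\ge0$. The boundary conditions are
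periodic at interior vertices and of Dirichlet type otherwise. At an interior
vertex with successive values $a_1,\dots,a_4$, multiplying the four transfer
matrices shows that the trace of the period map, minus two, equals
\[
  \sin^2\frac{\pi\mu}2\left(\frac{(a_1a_3-a_2a_4)^2}{a_1a_2a_3a_4}
  \sin^2\frac{\pi\mu}2-\Big(\sum a_i\Big)\Big(\sum a_i^{-1}\Big)
  \cos^2\frac{\pi\mu}2\right);
\]
compare~\cite{CO}. So all exponents lie in
$\Lambda=2\mathbb Z\cup(2\mathbb Z\pm\lambda_0)$, where $\lambda_0\in(0,1]$ is
computed with a bounded number of operations. Each has multiplicity at most two. At
boundary vertices, odd reflection gives the same statement with $\lambda_0=1$.

For $p\ge3$, let $V_p(\alpha)$ consist of the functions in $\Ho$ that on each $S$
are sums of products $R(\xi)G(y)$. Here $R$ is $\xi^2\log\xi$ or $\xi^\mu$ with
$\mu\in\Lambda\cap[0,p]$. The factor $G$ is continuous on $\Sigma$ and a polynomial
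of degree at most $p$ on each segment, and it is constant if $\mu=0$. Let $u_p$ be
the Galerkin solution in $V_p(\alpha)$, and let $q_p=-a\nabla u_p$.

\begin{proposition}\label{prop:solver}
For all $\alpha\in\cQ$ and $p\ge3$,
\[
  \|u-u_p\|_a\le Ce^{-cp}\|u\|_a .
\]
The functions $u_p$ and $q_p$ are elementary in $(\alpha,x)$, and they are computed
with $O(p^6)$ operations.
\end{proposition}

\begin{proof}
\emph{Cost.} A basis of $V_p(\alpha)$ is formed by the functions $\xi^2G$, glued
across the curves $\Sigma$, and the local functions $(\xi^\mu-\xi^2)G$, $\mu\ne2$,
and $(\xi^2\log\xi)G$. There are $O(p^2)$ of them. The entries of the stiffness
matrix and the load vector are sums of products of polynomial integrals in $y$ and
radial integrals that are rational in the exponents. Gaussian elimination gives the
stated count.

\emph{Expansion at a vertex.} Put $E=\|a^{1/2}\nabla u\|_O$ and
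$f_j=\int f\phi_j\,d\vartheta$. Separation of variables in $O$ gives
\[
  u=\sum_j\Big(c_j\varrho^{\mu_j}
  +f_j\frac{\varrho^2-\varrho^{\mu_j}}{\mu_j^2-4}\Big)\phi_j,\qquad
  \sum_j\mu_jc_j^2\le E^2,\qquad\sum_jf_j^2\le CE^2,
\]
where quotients are read as limits at $\mu_j=2$. The first bound holds because
$\sum c_j\varrho^{\mu_j}\phi_j$ has the least energy for the boundary values of
$u$. For the second, note that $\sum f_j^2=\int f^2/a\,d\vartheta$, and
test~\eqref{eq:pde} with a bump function in each quadrant.

Let $Y_j(y)=|y|^{\mu_j}\phi_j$ and
$\phi_*=\sum_{\mu_j>3}f_j\phi_j/(\mu_j^2-4)$. Substituting $\varrho=\xi|y|$ gives
\begin{equation}\label{eq:exp}
  u=\sum_jd_j\,\xi^{\mu_j}Y_j
  +\sum_{\mu_j\le3}f_j\frac{\xi^2-\xi^{\mu_j}}{\mu_j^2-4}\,Y_j+\xi^2Y_* .
\end{equation}
Here $d_j=c_j$ for $\mu_j\le3$ and $d_j=c_j-f_j/(\mu_j^2-4)$ otherwise, so that
$\mu_jd_j^2\le CE^2$, and
\[
  Y_*=|y|^2\phi_*+\sum_{\mu_j\le3}f_j\frac{|y|^2-|y|^{\mu_j}}{\mu_j^2-4}\,\phi_j .
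\]

\emph{Analyticity on the segments.} In a quadrant with coefficient $a_i$ we have
$\phi_j=A\cos\mu_j(\vartheta-\vartheta_0)$ with $a_iA^2\le4/\pi$. For $\mu_j>0$
this follows from $\int a(\phi_j^2+\mu_j^{-2}\phi_j'^2)=2$, and for $\mu_j=0$ from
the normalization. Thus $Y_j$ is a combination of $(y_1\pm iy_2)^{\mu_j}$, and
$1/2\le|y|\le1/\sqrt2<3/4$ on $\Sigma$. On a fixed complex neighborhood of each
segment we therefore have
\begin{equation}\label{eq:Y}
  a_i^{1/2}|Y_j|\le C(\tfrac34)^{\mu_j},\qquad
  a_i^{1/2}|Y_j'|\le C\min\{1,\mu_j\}(\tfrac34)^{\mu_j},\qquad
  a_i^{1/2}|Y_*'|\le CE .
\end{equation}
For the last bound, observe that $\int a(\phi_*^2+\phi_*'^2)\le CE^2$, and that
$-\phi_*''-4\phi_*=f/a_i-\sum_{\mu_j\le3}f_j\phi_j$ in the quadrant. By variation
of constants, $a_i^{1/2}\phi_*$ extends to an entire function that is bounded by
$CE$ on any fixed compact set.

\emph{Approximation.} On each segment, let $I_pG$ be the polynomial that has the
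endpoint values of $G$ and whose derivative is the $L_2$-projection of $G'$ onto
degree $p-1$. Its $H^1$-error is at most $Ce^{-cp}$ times the supremum of $|G'|$ on
the complex neighborhood. Define $v$ on $S$ by applying $I_p$ to all $Y_j$ and to
$Y_*$ in~\eqref{eq:exp}, and by replacing $\xi^{\mu_j}$ with $\xi^2$ when
$\mu_j>p$. At $\xi=1$ we get $v=I_pu$, so the pieces fit together. They vanish on
$\partial\om$, and hence $v\in V_p(\alpha)$.

On the triangle spanned by $x_0$ and a segment,
\[
  \|\nabla(RG)\|^2\le C\|G\|_{H^1}^2\int_0^1\big(\xi R'^2+R^2/\xi\big)\,d\xi .
\]
The radial integral equals $(\mu+1/\mu)/2$ for $R=\xi^\mu$. It is at most $C/\mu$
for $R=(\xi^2-\xi^\mu)/(\mu^2-4)$ with $0<\mu\le3$. Terms of~\eqref{eq:exp} with
$\mu_j=0$ are reproduced exactly. By~\eqref{eq:Y}, a term with $0<\mu_j\le p$
contributes to the energy norm of $u-v$ at most
\[
  CE\,\mu_j^{-1/2}(\mu_j+1/\mu_j)^{1/2}\min\{1,\mu_j\}(\tfrac34)^{\mu_j}e^{-cp}
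  \le CE(\tfrac34)^{\mu_j}e^{-cp}.
\]
This bound is uniform as $\mu_j\to0$. A term with $\mu_j>p$ contributes at most
$CE(3/4)^{\mu_j}$, and the term with $Y_*$ at most $CEe^{-cp}$. Every unit interval
contains a bounded number of exponents, so
$\|a^{1/2}\nabla(u-v)\|_S\le CEe^{-cp}$. Each point of $\om$ lies in at most four
of the sets $O$. Summing over the vertices and using C\'ea's lemma completes the
proof.
\end{proof}

\subsection{An almost exact loss of polylogarithmic cost}
Fix a conforming triangulation that respects the cells, with $n_h$ triangles. Let
$\mathcal P_0$ denote its piecewise constants, which form the space of the interior
variables in~\cite{CDG}. The following loss contains a solver. Its role is to show
how slowly the cost may grow in Theorem~\ref{thm:loss}.

\begin{corollary}\label{cor:polylog}
Let $\kappa\ge1$ and $0<\eta<1$. There is a loss, evaluated with
$O(n_h\log^6(n_h\kappa/\eta))$ operations, such that
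\[
  (1-\eta)^2\|\uu-\ww\|^2\le\cL(\alpha,\ww)\le(1+\eta)^2\|\uu-\ww\|^2
\]
for all $\alpha\in\cQ_\kappa$ and all
$\ww=(r,w)\in\mathcal P_0^2\times\mathcal P_0$.
\end{corollary}

\begin{proof}
Normalize $\max|f|=1$, and put $\cL=\|q_p-r\|^2+\|u_p-w\|^2$. Since
$\|u\|_a\le C(\max\alpha)^{1/2}$, Proposition~\ref{prop:solver} gives
\[
  \|q-q_p\|\le C\sqrt\kappa\,e^{-cp},\qquad\|u-u_p\|\le Ce^{-cp}\max\alpha .
\]
A cell on which $|f|=1$ contains a triangle of area at least $1/n_h$, and this
triangle contains a disc of radius $c/n_h$. For a bump function $\varphi$ on that
disc,
\[
  \int f\varphi=-\int(q-r)\cdot\nabla\varphi=-a\int(u-w)\Delta\varphi .
\]
Hence $\|q-r\|\ge cn_h^{-2}$ and $\|u-w\|\ge cn_h^{-3}\min\alpha$. It follows that
$\|\uu-(q_p,u_p)\|\le C\kappa n_h^3e^{-cp}\|\uu-\ww\|$. The two bounds then hold,
by the triangle inequality, for some $p=O(\log(n_h\kappa/\eta))$.

To evaluate $\cL$ one needs $\|q_p\|^2$ and $\|u_p\|^2$, which are obtained like
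the stiffness matrix, and the integrals of $q_p$ and $u_p$ over the mesh triangles.
On the triangle spanned by a vertex and a segment, in suitable Cartesian
coordinates, these functions are combinations of $O(p^2)$ terms
$x_1^\gamma x_2^k(\log x_1)^l$ with integers $0\le k\le p$ and $0\le l\le1$. Each
term is integrated in closed form over a polygon with boundedly many sides, first
in $x_2$ and then in $x_1$, using $O(p^2)$ operations.
\end{proof}

\subsection{Classification of the robust norms}
On the same triangulation, let $\cX_h^f$ be the affine space of
\emph{equilibrated predictions} $(r,w)$. Here $r$ is a lowest order
Raviart--Thomas field with $\dv r=f$, and $w\in\Ho$ is piecewise linear. The
constraint on $r$ does not involve $\alpha$, so it can be built into the output
layer of a network.

\begin{theorem}\label{thm:class}
For a doubling weight $\omega$ the following are equivalent.
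\begin{enumerate}
\item The weight is trivial, so that $\|\cdot\|_\omega$ is uniformly equivalent to
the energy norm.
\item For every nonzero cellwise constant $f$, some elementary loss on $\cX_h^f$ is
robust over $\cQ$ in the norm $\|\cdot\|_\omega$.
\item For every nonzero cellwise constant $f$ and every $\eta>0$, some elementary
surrogate satisfies
$\|q(\alpha)-\tilde q(\alpha,\cdot)\|_\omega\le\eta\|q(\alpha)\|_\omega$ for all
$\alpha\in\cQ$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Item (1) implies items (2) and (3).} For $(r,w)\in\cX_h^f$, the field $q-r$
is divergence free and hence orthogonal to $\nabla(u-w)$. This gives the
Prager--Synge identity~\cite{PS},
\[
  \int_\om\alpha|r+a\nabla w|^2=\int_\om\alpha|q-r|^2+\|u-w\|_a^2 .
\]
Its left side is an elementary loss, which proves (2). For (3), take
$\tilde q=q_p$ from Proposition~\ref{prop:solver}, with $p$ large.

\emph{Item (3) implies item (1).} Apply Theorem~\ref{thm:sur} with $f=f_\star$ to
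the surrogate for $\eta=1/2$.

\emph{Item (2) implies item (1).} Suppose that $\omega$ is not trivial. Take
$f=f_\star$ and sequences as in~\eqref{eq:seq}. Each of $N_\pm$ is connected and has
an edge on $\partial\om$. So there is a fixed Raviart--Thomas field $r_0$ with
$\dv r_0=f_\star$ that vanishes on $D$. For $\alpha=\alpha_j(\beta)$,
\[
  \|r_0\|_\omega^2\le C_\beta\tau_j\big(\omega(\tau_j)+\bar\omega/K_j\big)
  \le C_\beta\,\eps_j\|z_j\|_\omega^2 .
\]
By Corollary~\ref{cor:asym}, the squared error
$e_j(\beta)=\|q-r_0\|_\omega^2+\|q\|_\omega^2$ of the prediction $(r_0,0)$
satisfies~\eqref{eq:sep} with $B_j=\|z_j\|_\omega^2$. A robust elementary loss,
evaluated at this prediction, would contradict Lemma~\ref{lem:sep}, because
$\eps_j\to0$.
\end{proof}

\end{document}
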